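\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Descend}{\mathsf{Descend}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Select}{\mathsf{Select}}

\title{Constructing succinct $\omega$-automata from examples\\
by simulating search queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic Büchi, generalized Büchi, parity and Rabin automata with an
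informative right congruence (IRC) can be learned in the limit with polynomial
time and data (Bohn, Löding 2021). We extend this theorem to exponentially more
succinct representations. First, we prove it for every type of acceptance
condition whose accepting and rejecting loops can both be written, in
polynomial time, as unions of Streett conditions. This covers Boolean
combinations of a fixed number of Rabin and Streett conditions, and the learner
finds a shortest condition. Second, we give a polynomial time learner for all
regular $\omega$-languages whose data is polynomial in the size of
\emph{nondeterministic} Streett automata for the language and its complement.
The number of examples is linear in this size. The same method learns IRC
automata with arbitrary Emerson--Lei conditions, and smallest deterministic
automata of all standard types without an IRC. The first result is
unconditional. The other learners read a fixed sequence of bits that does not
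depend on the target. A random sequence works with probability above $0.99$,
and none is needed under a standard derandomization hypothesis.
\end{abstract}

\section{Introduction}

Automata on infinite words serve as specifications in verification and
synthesis, and it is natural to ask whether they can be constructed from
examples. A passive learner receives a finite sample of ultimately periodic
words, each labeled as positive or negative, and returns an automaton that
agrees with the labels. It learns in the limit with polynomial time and data
\cite{Gold,dlH} if it runs in polynomial time and every target has a
characteristic sample of polynomial size, that is, a sample on all of whose
correctly labeled extensions the output is correct. The strength of such a
statement depends on how the target is measured. The more succinct the
representation, the less data the learner is allowed.

Angluin, Fisman and Shoval \cite{AFS} and Bohn and Löding \cite[Theorem~9]{BL21}
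obtained such learners for deterministic automata with an informative right
congruence (IRC), which have one state for each residual of their language.
Together with \cite{AF}, this covers the classical acceptance conditions. Later
learners for deterministic Büchi and parity automata do not need an IRC, but
their known data bounds are exponential in general \cite{BL22,BL24}. Löding and
Walukiewicz \cite{LW} achieve polynomial data for history-deterministic
co-Büchi automata, which define a proper subclass of the regular
$\omega$-languages. For nondeterministic automata polynomial data is impossible,
because two small automata may differ only on very long words \cite{AFS,AF}.

We first enlarge the class of acceptance conditions in the theorem of Bohn and
Löding. We call an acceptance type decomposable if each condition and its
complement can be converted in polynomial time into a disjunction of Streett
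conditions. This is an effective version of Boker's hyper-dual conditions
\cite{Boker}. Besides the classical types, it includes implications between two
Streett conditions and, more generally, Boolean combinations of a fixed number
of classical conditions. One state with such a condition can replace an
exponentially large deterministic Rabin, Streett or Muller automaton. We prove
that IRC automata of every decomposable type are learnable with polynomial time
and data (Theorem~\ref{thm:irc}). The proof rests on the fact that two
conditions have only few largest loops on which they disagree.

We then change the measure of the target. The two-sided size of a language is
the total size of smallest nondeterministic Streett automata for the language
and for its complement. It is polynomially bounded in the size of each
deterministic automaton mentioned above, and it can be exponentially smaller
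than all of them, even for languages with an IRC. We show that all regular
$\omega$-languages are learnable with data polynomial in their two-sided size
(Theorem~\ref{thm:twosided}). One obstacle is that the learner has no efficient
test for whether two nondeterministic automata are complementary. It therefore
has to work with candidates that leave some words unclassified. As further
applications we learn IRC automata with arbitrary Emerson--Lei conditions
(Theorem~\ref{thm:el}) and smallest deterministic automata of every decomposable
type, with or without an IRC (Theorem~\ref{thm:minimal}).

These last three theorems have a restriction. Their learners read a
\emph{seed}, an infinite sequence of bits that is fixed once for all targets. We
prove that most seeds work and that some computable seed works. We can dispense
with the seed under a circuit lower bound that is commonly assumed in
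derandomization \cite{KvM}, but we do not know how to do so unconditionally.

All our learners simulate algorithms that ask queries. Such simulations are due
to Goldman and Mathias \cite{GM}, and one appears in
\cite[Proposition~13]{BL21}. We allow queries for the least solution of an
arbitrary polynomially verifiable problem, and store the answers in one example
word. Preferring the least valid witness is also the idea behind the inclusion
$\mathrm{P}^{\mathrm{NP}}\subseteq \mathrm{S}_2^{\mathrm P}$ \cite{RS}. The
seeded learners use the halving algorithm \cite{BF,Littlestone} in the manner of
Bshouty, Cleve, Gavaldà, Kannan and Tamon \cite{BCGKT}, who sample consistent
hypotheses with an NP oracle. In contrast to those of \cite{BL21,AF}, our
characteristic samples thus contain encoded data, and we do not claim that they
can be computed efficiently. The definition of learning in the limit permits
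both. It also permits an extension of the sample to contain misleading codes,
and the learners have to withstand these.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:search} describes
the simulation. Section~\ref{sec:irc} treats decomposable conditions,
Section~\ref{sec:seed} contains the seeded learners, and
Section~\ref{sec:conclusion} lists open questions. Two auxiliary lemmas are
proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

The alphabet $\Sigma$ is known to the learner and contains two distinct letters
$a,b$. All polynomial bounds may also depend polynomially on $|\Sigma|$.
Ultimately periodic words $w=uv^\omega$ are stored with $u$ and $v$ as short as
possible, and $|w|=|uv|$. Finite objects are encoded by binary strings, and the
\emph{size} of an automaton is the length of its encoding. The word
\emph{least} refers to the length-lexicographic order on strings.

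A \emph{sample} $S=(S_+,S_-)$ consists of two disjoint finite sets of ultimately
periodic words, and $\|S\|$ is the sum of their lengths. It is \emph{consistent}
with $L\subseteq\Sigma^\omega$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. A
\emph{passive learner} maps every sample to an automaton whose language is
consistent with it. A sample $S_L$ consistent with $L$ is \emph{characteristic}
if the learner returns an automaton for $L$ on every sample that contains $S_L$
and is consistent with $L$. A class of automata is \emph{learnable in the limit
with polynomial time and data} if some polynomial time learner has, for the
language of each automaton in the class, a characteristic sample that is
polynomial in the size of that automaton.

\paragraph{Transition systems and loops.}
Deterministic transition systems are complete, and all their states are
reachable. Nondeterministic ones may have several initial states. A \emph{loop}
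is the set of transitions that some run takes infinitely often. Equivalently,
it is a nonempty, reachable, strongly connected set of transitions. For a loop
$X$ we obtain in polynomial time an ultimately periodic word $w_X$ that has a
run with loop $X$, by joining the transitions of $X$ with shortest paths inside
$X$.

We write $u\sim_L u'$ if $uw\in L\Leftrightarrow u'w\in L$ for all
$w\in\Sigma^\omega$, and $\T_L$ for the transition system on the classes of
$\sim_L$. A deterministic automaton for $L$ has an \emph{IRC} if its transition
system is $\T_L$.

\paragraph{Acceptance conditions.}
An \emph{acceptance type} $\Omega$ provides, for each transition system, a set
of strings called conditions, each of which is satisfied by some of the loops.
A run is accepting if its loop satisfies the condition. We require that
conditions can be recognized and evaluated in polynomial time. We also require
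that a deterministic \emph{default automaton} of type $\Omega$, consistent with
a given sample, can be built in polynomial time. For the usual types, take the
tree of prefixes of the examples up to a depth at which they all differ, and
send its leaves and the missing transitions to separate sinks (cf.~\cite{AF}).

A \emph{Streett condition} is a list of pairs $(E_i,F_i)$ of sets of
transitions. A loop $X$ satisfies it if, for all $i$, $X\cap F_i\neq\emptyset$
implies $X\cap E_i\neq\emptyset$. The conjunction of two Streett conditions is
obtained by concatenating the lists. A \emph{Rabin condition} is the complement
of a Streett condition, and a \emph{Muller condition} lists the accepting loops.
An \emph{Emerson--Lei condition} is a Boolean formula over atoms of the form
$X\cap G\neq\emptyset$. On loops, an atom and its negation are each expressed by
one Streett pair. Büchi, generalized Büchi and parity conditions are special
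Streett conditions.

The following lemma is the standard emptiness test for Streett conditions
\cite{EL}. Its proof is recalled in Appendix~\ref{app:streett}.

\begin{lemma}\label{lem:streett}
In a possibly nondeterministic transition system with $n$ states, the set of
loops satisfying a given Streett condition has at most $n$ inclusion-maximal
elements. They can be computed in polynomial time.
\end{lemma}

Nondeterministic Streett automata (NSA) are closed under intersection by the
product construction, and under union by placing automata side by side. In both
cases the lists of pairs are concatenated. By Lemma~\ref{lem:streett} we can
decide in polynomial time whether two NSA accept a common word, and if so, find
an ultimately periodic one. In particular, acceptance of a given ultimately
periodic word is decidable in polynomial time.

\section{Search queries}\label{sec:search}

A \emph{search learner} is a deterministic algorithm $M$ together with a
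deterministic polynomial time verifier $\Ver$. The verifier takes two strings
$q,y$ and may ask whether ultimately periodic words belong to the target $L$.
When $M$ poses the \emph{search query} $q$, it receives the least $y$ such that
$\Ver$ accepts $(q,y)$, or $\bot$ if there is none. The running time of $M$
includes the lengths of all queries and answers. The \emph{support} of a run is
the set of words about which $\Ver$ asks on the pairs $(q,y)$, where $q$ is a
query of the run and $y\neq\bot$ is its answer. The total length of the support
is polynomial in the running time. Below we describe queries in words. In each
case the verifier just checks the stated property.

To place a string $z\in\{0,1\}^*$ in a sample, replace $0$ by $a$ and $1$ by
$b$, and append $ba^\omega$. The resulting word $\code(z)$ determines $z$. A
\emph{hint} of $S$ is a factor of a string $z$ with
$\code(z)\in S_+\cup S_-$. A sample has polynomially many hints.

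We \emph{simulate $M$ on $S$} by running it for at most $\|S\|$ steps. To answer
a query $q$, we run $\Ver$ on $(q,y)$ for every hint $y$ and take the labels of
words from $S$. If $\Ver$ asks about a word outside $S$, then $y$ is discarded.
The answer is the least accepted hint, or $\bot$ if there is none. On every
sample this takes polynomial time.

\begin{lemma}\label{lem:sim}
Assume that $M$ halts on the target $L$ after $t$ steps with support $W$. Let
$z$ be a string of length at least $t$ that contains all answers other than
$\bot$ as factors. If $S$ is consistent with $L$ and contains $W$ and
$\code(z)$, then the simulation of $M$ on $S$ reproduces the run of $M$ on $L$.
\end{lemma}

\begin{proof}
Since $\|S\|\geq t$, it suffices to show by induction that each query $q$ of the
run receives its true answer. All labels in $S$ are correct, so every hint
accepted in the simulation is also accepted with access to $L$. If the true
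answer is $\bot$, no hint is accepted. If it is a string $y$, no smaller hint is
accepted. Moreover, $y$ is a hint and the words needed to verify it lie in $W$,
so $y$ is accepted.
\end{proof}

Consequently, a search learner that finds an automaton for each target in
polynomial time yields a passive learner with polynomial time and data. The
passive learner returns the result of the simulation if this is an automaton
consistent with $S$, and the default automaton otherwise.

\section{Passive learning of decomposable conditions}\label{sec:irc}

\begin{definition}
An acceptance type is \emph{decomposable} if, from a transition system and a
condition $C$, one can compute in polynomial time two lists $C^+$ and $C^-$ of
Streett conditions with the following property. A loop satisfies $C$ if and only
if it satisfies a member of $C^+$, and it violates $C$ if and only if it
satisfies a member of $C^-$.
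\end{definition}

Streett conditions are decomposable, since violating a given pair is a
conjunction of an atom and a negated atom. Hence so are Büchi, generalized
Büchi, parity and Rabin conditions. Decision trees over atoms are decomposable,
with one Streett condition for each leaf. This includes Muller conditions,
because a list of loops can be stored in a decision tree of polynomial size.
Finally, for fixed $k$, Boolean combinations of $k$ conditions of these types
are decomposable. For each of the $2^k$ combinations of truth values, one
multiplies out the corresponding $k$ lists.

\begin{example}
Already $k=2$ gives an exponential gain. The argument is a variant of one by
Safra and Vardi \cite{SV}. Let $\Gamma=\{a_i,b_i:1\le i\le n\}$, and let
$K_n\subseteq\Gamma^\omega$ contain the words in which, for all $i$, the letter
$a_i$ occurs infinitely often if and only if $b_i$ does. Consider a
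nondeterministic Büchi automaton for $K_n$ with $N$ states. For nonempty
$I\subseteq\{1,\dots,n\}$ it accepts
$\bigl((\prod_{i\in I}a_i)^N\prod_{i\in I}b_i\bigr)^\omega$. So some reachable
state $q_I$ lies both on an accepting cycle with letter set
$\{a_i,b_i:i\in I\}$ and on a cycle with letter set $\{a_i:i\in I\}$. If
$q_I=q_J$ and $J\not\subseteq I$, then the accepting cycle for $I$ and the second
cycle for $J$ yield an accepted word outside $K_n$. Hence $N\geq 2^n-1$.

Now add a disjoint copy $\Gamma'$ of $\Gamma$. Accept the words that have a
suffix in $K_n$, and the words that have a suffix over $\Gamma'$ outside the
copy of $K_n$. One state suffices, with the disjunction of a Streett and a Rabin
condition. Deterministic Rabin and Muller automata, and the complements of
deterministic Streett automata, translate into nondeterministic Büchi automata
of polynomial size. Restricting to $\Gamma$ or $\Gamma'$ shows that all three
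types need exponential size for this language.
\end{example}

\paragraph{The transition system.}
With search queries the right congruence can be tested directly.

\begin{lemma}\label{lem:ts}
If $L$ is recognized by $\T_L$ with a condition of any type, then a search
learner can compute $\T_L$ in time polynomial in the size of $\T_L$.
\end{lemma}

\begin{proof}
To test $u\sim_L u'$, search for an ultimately periodic $w$ such that exactly
one of $uw,u'w$ is in $L$. Assume that $u\not\sim_L u'$, and start the product
$\T_L\times\T_L$ in the pair of classes of $u$ and $u'$. A separating word has
some loop $X$ in this product. Then $w_X$ induces the same two loops of $\T_L$
and is also separating. So the answer exists and has polynomial length.

Begin with the representative $\varepsilon$. For each representative $u$ and
letter $\sigma$, compare $u\sigma$ with all representatives found so far, and
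add it if it is equivalent to none. For $n$ classes this takes at most
$n^2|\Sigma|$ queries and determines all transitions.
\end{proof}

\paragraph{The acceptance condition.}
Fix a decomposable type. For conditions $C,C'$ on the same transition system,
let $\Diff(C,C')$ be the set of loops that satisfy exactly one of them. By
$|X|$ we denote the number of transitions in a loop $X$.

\begin{lemma}\label{lem:diff}
Given $C$, $C'$ and $k$, one can decide in polynomial time whether $|X|\le k$
for all $X\in\Diff(C,C')$. In that case the loops $X\in\Diff(C,C')$ with $|X|=k$
can be listed in polynomial time. In particular, there are only polynomially
many.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:streett} to each conjunction of a member of $C^+$ with a
member of $C'^-$, and of a member of $C^-$ with a member of $C'^+$. This gives a
list $\Lambda\subseteq\Diff(C,C')$ such that each loop in $\Diff(C,C')$ is
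contained in a loop from $\Lambda$. So the bound $k$ holds for $\Diff(C,C')$ if
and only if it holds for $\Lambda$. If it holds, every loop in $\Diff(C,C')$
with exactly $k$ transitions is itself in $\Lambda$.
\end{proof}

The search learner $\Descend$ corrects a condition on the largest loops first.
We say that $C$ is \emph{correct on} a loop $X$ of $\T_L$ if $X$ satisfies $C$
exactly when $w_X\in L$.

\medskip\noindent\textbf{Algorithm $\Descend$.}
\begin{enumerate}
\item Compute $\T_L$. Let $m$ be its number of transitions, and search for the
  least condition $C$ on it.
\item For $k=m,m-1,\dots,1$:
  \begin{enumerate}
  \item Compute the set $W_k$ of loops with $k$ transitions on which $C$ is not
    correct, by searching for a new such loop until the answer is $\bot$.
  \item Search for the least condition $C'$ such that $\Diff(C,C')$ has no loop
    with more than $k$ transitions, and its loops with $k$ transitions are
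    exactly those in $W_k$. Replace $C$ by $C'$.
  \end{enumerate}
\item Return $\T_L$ with the condition $C$.
\end{enumerate}

The verifier for step 2(a) asks for the label of $w_X$. The verifier for step
2(b) is given by Lemma~\ref{lem:diff}.

\begin{theorem}\label{thm:irc}
For every decomposable acceptance type $\Omega$, the deterministic automata of
type $\Omega$ with an IRC are learnable in the limit with polynomial time and
data. On every consistent extension of the characteristic sample for $L$, the
learner returns $\T_L$ with a shortest condition of type $\Omega$ for $L$.
\end{theorem}

\begin{proof}
Since $L$ is recognized on $\T_L$, words with the same loop have the same label.
So a condition defines $L$ if and only if it is correct on all loops. Let $C^*$
be the least such condition. We show that before round $k$ we have
$|C|\le|C^*|$, and $C$ is correct on all loops with more than $k$ transitions.
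This holds for $k=m$.

In round $k$, the set $\Diff(C,C^*)$ consists of the loops on which $C$ is not
correct. None of them has more than $k$ transitions. By Lemma~\ref{lem:diff},
the cardinality of $W_k$ is therefore polynomial in the sizes of $\T_L$ and
$C^*$. The conditions $C'$ admitted in step 2(b) are exactly those that are
correct on all loops with at least $k$ transitions. As $C^*$ is among them, the
least one has length at most $|C^*|$. This proves the invariant, and shows that
the last round returns $C^*$.

Thus $\Descend$ asks polynomially many queries, and all queries and answers have
polynomial length. The theorem follows from Lemma~\ref{lem:sim}.
\end{proof}

If sets of transitions are encoded as bit vectors, a shortest Rabin condition
has the minimal number of pairs. This does not contradict the NP-hardness of
finding small consistent conditions \cite[Theorem~7]{BL21}, because minimality
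is guaranteed only when the sample contains the required hints.

\section{Passive learning with a seed}\label{sec:seed}

The algorithm $\Descend$ needs a canonical transition system and
Lemma~\ref{lem:diff}. Without these we make progress by counting. Each new
example will exclude a constant fraction of the remaining candidates.

\paragraph{Seeds.}
An \emph{$N$-hash} is an affine map $g(y)=Ay+\beta$ on $\mathbb{F}_2^N$. For
$r\le N$ and nonempty $V\subseteq\{0,1\}^r$, let $\pick_g(V)$ be the $y\in V$
for which the concatenation $g(y0^{N-r})\,y$ is least. We encode Boolean
circuits so that the length of an encoding is at least the number of inputs.

\begin{definition}
A nonempty list of $N$-hashes is \emph{good} if the following holds whenever
$B\subseteq V\subseteq\{0,1\}^r$ are decided by circuits with encodings of
length at most $N$. If $V\neq\emptyset$ and $|B|\le|V|/64$, then
$\pick_g(V)\in B$ for fewer than half of the entries $g$ of the list. A
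\emph{seed} is a sequence $G_1,G_2,\dots$, where $G_N$ is a list of polynomially
many $N$-hashes. It is \emph{good} if all its lists are good.
\end{definition}

A \emph{seeded} learner is a deterministic learner that has a seed on a
read-only tape. Goodness does not refer to a target, an alphabet or a class of
automata. We also use the following hypothesis, in which
$\mathrm{E}^{\mathrm{NP}}$ denotes time $2^{O(n)}$ with an NP oracle.

\begin{itemize}
\item[(H)] For some $\epsilon>0$, some language in $\mathrm{E}^{\mathrm{NP}}$
requires circuits with SAT gates of size at least $2^{\epsilon n}$ for all large
input lengths $n$.
\end{itemize}

\begin{lemma}\label{lem:seed}
\begin{enumerate}
\item If each $G_N$ consists of $72(N+1)$ independent uniformly random
  $N$-hashes, then the seed is good with probability above $0.99$. There is also
  a computable good seed.
\item Under \textnormal{(H)}, there is a good seed whose list $G_N$ can be
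  computed in time polynomial in $N$ by search queries with empty support.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:seed}. In the rest of this section we fix a
good seed. It is read only inside search learners. By the second part of the
lemma, \emph{all results of this section therefore hold for ordinary learners
without a seed if \textnormal{(H)} is true}.

\paragraph{Majority votes.}
A \emph{class of classifiers} is a set $\K$ of strings in which each $c\in\K$
denotes two disjoint languages $L_+(c),L_-(c)\subseteq\Sigma^\omega$. We say
that $c$ labels their words positive and negative, respectively. Other words
receive no label. The classifier is \emph{right} on $w$ if it gives $w$ the
label that $w$ has in the target $L$. We assume:

\begin{itemize}
\item[(K1)] It is decidable in polynomial time whether $c\in\K$, and which
label, if any, $c$ gives to an ultimately periodic word.
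\end{itemize}

The next search learner is a version of the algorithm in \cite{BCGKT}. Its
inputs $s$ and $\ell$ are given in unary. We identify a string $c$ of length at
most $s$ with $0^{s-|c|}1c\in\{0,1\}^{s+1}$. By (K1) we can fix $N$, polynomial
in $s$ and $\ell$, with the following property. For any set of at most
$64(s+1)+1$ labeled words of length at most $\ell$, the classifiers of length at
most $s$ that reproduce all these labels form a set decided by a circuit with an
encoding of length at most $N$, and so does the difference of two such sets.

\medskip\noindent\textbf{Algorithm $\Vote(s,\ell)$.} Start with $Z=\emptyset$
and repeat the following steps.
\begin{enumerate}
\item Let $V$ be the set of classifiers of length at most $s$ that are right on
  all words in $Z$. If $V=\emptyset$, return $\bot$.
\item Compute $h_g=\pick_g(V)$ for each entry $g$ of $G_N$. Let $H$ label a word
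  positive if more than half of the $h_g$ do so, and negative otherwise.
\item Search for an ultimately periodic word of length at most $\ell$ on which
  $H$ is wrong. If there is none, return $H$. Otherwise add it to $Z$.
\end{enumerate}

The true label of a word added to $Z$ is the opposite of the one given by $H$,
so the labels on $Z$ are known to the algorithm. Steps 1 and 2 are therefore
search queries with empty support.

\begin{lemma}\label{lem:vote}
The algorithm $\Vote(s,\ell)$ runs in time polynomial in $s$ and $\ell$, and its
support has at most $64(s+1)$ words. If it returns $H$, then $H$ is right on all
ultimately periodic words of length at most $\ell$. It does not return $\bot$ if
some classifier of length at most $s$ is right on all words.
\end{lemma}

\begin{proof}
Assume that $|Z|\le 64(s+1)$ and step 3 finds $w$. Let $B$ be the set of members
of $V$ that are not right on $w$. If more than half of the $h_g$ were right on
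$w$, then $H$ would be right on $w$. So at least half of them lie in $B$. As
$G_N$ is good, $|B|>|V|/64$. After $j$ words have been added, we thus have
$|V|<2^{s+1}(63/64)^j$, which is less than $1$ for $j=64(s+1)$. This bounds the
number of rounds and the support, which is the final set $Z$. The other claims
follow from the two stopping rules.
\end{proof}

If the transition system is known, majority votes already suffice.

\begin{theorem}\label{thm:el}
Deterministic Emerson--Lei automata with an IRC are learnable in the limit with
polynomial time and data by a seeded learner.
\end{theorem}

\begin{proof}
Compute $\T_L$ by Lemma~\ref{lem:ts}, and let $\ell$ be a polynomial bound on
the lengths of its words $w_X$. As classifiers take the Emerson--Lei conditions
on $\T_L$. Each labels the accepted words positive and all others negative. The
number $N$ now also depends polynomially on the size of $\T_L$.

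Run $\Vote(s,\ell)$ for $s=1,2,4,\dots$ until it returns some $H$. By
Lemma~\ref{lem:vote}, this happens at the latest when $s$ reaches the length of
a shortest condition for $L$. The label that $H$ gives to a word depends only on
its loop, and $H$ is right on every $w_X$. Hence $H$ is right on all words.
Majority has Boolean formulas of polynomial size that can be constructed in
polynomial time (see \cite{Wegener}). Substituting the conditions $h_g$ into such
a formula gives an Emerson--Lei condition for $L$. Now apply
Lemma~\ref{lem:sim}.
\end{proof}

\paragraph{Selecting sound classifiers.}
In general, $H$ may be wrong on long words, and the product automaton that
computes it may be exponentially large. We therefore use $H$ only to settle
disagreements between hints. Two classifiers \emph{conflict} if they give
opposite labels to some word. We add the assumption:

\begin{itemize}
\item[(K2)] It is decidable in polynomial time whether $c$ and $d$ conflict. If
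they do, one can compute in polynomial time an ultimately periodic word
$\conf(c,d)$ to which they give opposite labels.
\end{itemize}

By sorting the arguments we ensure $\conf(c,d)=\conf(d,c)$. Let $\ell(s)$ be a
monotone polynomial that bounds the length of $\conf(c,d)$ for $|c|,|d|\le s$.
We say that $d$ \emph{beats} $c$ if they conflict and $d$ is right on
$\conf(c,d)$. Of two conflicting classifiers, exactly one beats the other.

A classifier is \emph{sound} if it never gives a wrong label, and \emph{exact}
if it is right on all words. A sound classifier is never beaten, and two sound
classifiers do not conflict. Assume that $L$ has an exact classifier, let $c^*$
be the least one, and let $n=|c^*|\ge1$. A classifier is sound if and only if it
does not conflict with $c^*$.

There may be exponentially many unsound classifiers, each wrong on a different
word. The next lemma rules them out with few hints and examples. It extends the
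greedy construction of small dominating sets in tournaments \cite{Erdos} to our
situation, in which two unsound classifiers need not conflict.

\begin{lemma}\label{lem:dom}
For every $s$ there are a set $D_s$ of classifiers of length at most $s$ and a
set $Y_s$ of ultimately periodic words of length at most $\ell(\max(s,n))$, with
$|D_s|+|Y_s|\le4(s+1)$, such that every unsound classifier of length at most $s$
is beaten by a member of $D_s$ or is not right on some word in $Y_s$.
\end{lemma}

\begin{proof}
Start with empty sets. Let $R$ be the set of unsound classifiers of length at
most $s$ for which the conclusion does not yet hold, and assume
$R\neq\emptyset$. Each $c\in R$ gives the wrong label to $w_c=\conf(c,c^*)$. It
therefore conflicts with every classifier that is right on $w_c$.

If, for some $c\in R$, at most half of the members of $R$ are right on $w_c$, add
$w_c$ to $Y_s$. This removes at least half of $R$. Otherwise every member of $R$
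conflicts with more than $|R|/2$ members of $R$. Then $R$ contains more than
$|R|^2/4$ unordered conflicting pairs. Each pair has a winner, so some $d\in R$
beats more than $|R|/4$ members of $R$. Add $d$ to $D_s$.

In both cases at most three quarters of $R$ remain. Since
$2^{s+1}(3/4)^{4(s+1)}<1$, the set $R$ is empty after at most $4(s+1)$ steps.
\end{proof}

The following algorithm works directly on a sample $S$. It does not know $n$,
and its simulations may go wrong when $s$ is much larger than $n$. For this
reason it gives precedence to small values of $s$.

\medskip\noindent\textbf{Algorithm $\Select$.} Start with $K=\emptyset$. For the
powers of two $s\le\|S\|$, in increasing order, do the following. Then return
$K$.
\begin{enumerate}
\item Simulate $\Vote(s,\ell(s))$ on $S$. If it returns a vote $H_s$, continue
  with step 2. Otherwise pass to the next $s$.
\item Let $P_s$ be the set of hints of $S$ that are classifiers of length at most
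  $s$. Call $c\in P_s$ a \emph{survivor} if
  \begin{enumerate}
  \item $c$ gives every word of $S$ the label it has in $S$, and
  \item for every $d\in P_s$ that conflicts with $c$, the word $\conf(c,d)$
    receives the same label from $c$ and from $H_s$.
  \end{enumerate}
\item Go through the survivors in increasing order, and add each to $K$ unless
  it conflicts with a member of $K$.
\end{enumerate}

\begin{proposition}\label{prop:select}
Let $\K$ satisfy \textnormal{(K1)} and \textnormal{(K2)}. Then $\Select$ runs in
polynomial time. If $L$ has a least exact classifier $c^*$ of length $n$, there
is a sample $S_L$ consistent with $L$, with $O(n)$ examples and $\|S_L\|$
polynomial in $n$, with the following property. On every extension of $S_L$ that
is consistent with $L$, the algorithm returns a set of sound classifiers that
contains $c^*$.
\end{proposition}

\begin{proof}
The time bound follows from (K1), (K2) and the polynomial number of hints.

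Let $s^*$ be the least power of two with $s^*\ge n$. For each power of two
$s\le s^*$, put into $S_L$ the set $Y_s$ and the support of the run of
$\Vote(s,\ell(s))$ on $L$. Let $z$ be the concatenation of $c^*$, the members of
the corresponding sets $D_s$, and all strings returned as answers in these runs.
Pad $z$ until its length exceeds $s^*$ and the running times of these runs, and
add $\code(z)$ to $S_L$. Label all words according to $L$. By
Lemmas~\ref{lem:vote} and~\ref{lem:dom}, the total length is polynomial in $n$.
The number of examples is at most $1+\sum_s 68(s+1)=O(n)$, where $s$ ranges over
the powers of two up to $s^*<2n$.

Let $S$ be a consistent extension of $S_L$. Since $\|S\|\ge s^*$, all rounds
$s\le s^*$ are executed, and by Lemma~\ref{lem:sim} their simulations reproduce
the true runs. If such a round reaches step 2, then $H_s$ is right on every word
$\conf(c,d)$ with $c,d\in P_s$. So condition (b) says that no member of $P_s$
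beats $c$. As $D_s\subseteq P_s$ and $S$ contains $Y_s$, Lemma~\ref{lem:dom}
shows that every survivor of the round is sound. Sound classifiers do not
conflict, so all survivors of the rounds $s\le s^*$ enter $K$.

In round $s^*$ the algorithm $\Vote$ does not return $\bot$, because
$|c^*|\le s^*$. Moreover $c^*\in P_{s^*}$, and $c^*$ satisfies (a) and (b). Hence
$c^*\in K$ after this round. A classifier that enters $K$ in a later round does
not conflict with $c^*$. It is therefore sound, whatever the simulation in that
round has returned.
\end{proof}

\paragraph{Nondeterministic automata.}
The \emph{two-sided size} of a regular $\omega$-language $L$ is the length of a
shortest encoding of a pair of NSA that recognize $L$ and
$\Sigma^\omega\setminus L$.

\begin{theorem}\label{thm:twosided}
There is a polynomial time seeded learner that returns NSA and learns every
regular $\omega$-language in the limit. A language of two-sided size $n$ has a
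characteristic sample with $O(n)$ examples whose total length is polynomial
in $n$.
\end{theorem}

\begin{proof}
Let $\K$ consist of the pairs $(\mathcal A,\mathcal B)$ of NSA with disjoint
languages, where $\mathcal A$ gives the positive labels and $\mathcal B$ the
negative ones. The intersection test from Section~\ref{sec:prelim} provides (K1)
and (K2). The least exact classifier for $L$ has length $n$.

The learner runs $\Select$ and forms the union of the first components of the
pairs in $K$. It returns this NSA if it is consistent with the sample, and a
default automaton otherwise. Consider a consistent extension of the sample from
Proposition~\ref{prop:select}. All pairs in $K$ are sound, so the union is
contained in $L$. One of them is exact, so the union equals $L$.
\end{proof}

A deterministic automaton with a decomposable condition $C$ is converted in
polynomial time into NSA for its language and its complement. One takes a copy
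of the transition system for each member of $C^+$, and likewise for $C^-$. So
the data bound in Theorem~\ref{thm:twosided} is polynomial in the size of any
such automaton. It can also be exponentially smaller. Consider the words over
$\{a,b,\#\}$ in which the $k$-th letter before the first $\#$ exists and is $a$.
This language has a Büchi automaton with an IRC, and at least $2^k$ residuals.
Guessing the relevant position gives nondeterministic Büchi automata with $O(k)$
states for the language and for its complement.

\paragraph{Deterministic automata.}
If every classifier labels all words, the selection yields a smallest
representation of the target.

\begin{theorem}\label{thm:minimal}
Let $\Omega$ be a decomposable acceptance type. The deterministic automata of
type $\Omega$, with or without an IRC, are learnable in the limit with polynomial
time and data by a seeded learner. If a smallest such automaton for $L$ has size
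$n$, then the characteristic sample has $O(n)$ examples, and on all its
consistent extensions the learner returns the same automaton of size $n$.
\end{theorem}

\begin{proof}
Let $\K$ consist of the deterministic automata of type $\Omega$, each labeling
its language positive and all other words negative. The conversion into NSA
provides (K2). Every sound classifier in $\K$ is exact. On the samples described
in Proposition~\ref{prop:select}, the least member of $K$ is therefore $c^*$. The
learner returns the least member of $K$, which is consistent with the sample by
condition (a). If $K$ is empty, it returns the default automaton.
\end{proof}

In this generality the linear number of examples is optimal, even for learners
with unbounded time. Consider automata with one state whose condition is a table
with one bit for each of the $m=2^{|\Sigma|}-1$ loops. They have size $O(m)$.
Suppose that two tables differ in a single loop. Then one of their two
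characteristic samples contains a word with that loop, since otherwise the union
of the samples would be consistent with both languages. There are $m2^{m-1}$
such pairs of tables, and each example in a given sample serves only one pair.
Hence one of the $2^m$ samples has at least $m/2$ examples.

\section{Conclusion}\label{sec:conclusion}

A characteristic sample can supply the answers to search queries in a way that
no consistent extension disturbs. With this observation, learnability of IRC
automata with polynomial time and data extends to all decomposable acceptance
types. Given a good seed, or under (H), it extends further to all Emerson--Lei
conditions, and all regular $\omega$-languages become learnable with data
polynomial in their two-sided nondeterministic size.

The main question we leave open is whether Theorems~\ref{thm:el}
and~\ref{thm:twosided} hold without a seed and without an unproved hypothesis.
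We also do not know whether the IRC can be dropped from Theorem~\ref{thm:el}.
Our selection method does not apply there, because finding a conflict between
two Emerson--Lei conditions is NP-hard. Finally, it would be useful to have
learners for these classes that generalize well from samples without hints, as
state merging algorithms do.

\begin{thebibliography}{99}

\bibitem{AF} D.~Angluin and D.~Fisman. Constructing concise characteristic
samples for acceptors of omega regular languages. \emph{Logical Methods in
Computer Science} 20(4), 2024.

\bibitem{AFS} D.~Angluin, D.~Fisman and Y.~Shoval. Polynomial identification of
$\omega$-automata. In \emph{TACAS}, 2020.

\bibitem{BF} J.~Barzdin and R.~Freivalds. On the prediction of general recursive
functions. \emph{Soviet Mathematics Doklady} 13, 1972.

\bibitem{BL21} L.~Bohn and C.~Löding. Constructing deterministic
$\omega$-automata from examples by an extension of the RPNI algorithm. In
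\emph{MFCS}, 2021. arXiv:2108.03735.

\bibitem{BL22} L.~Bohn and C.~Löding. Passive learning of deterministic Büchi
automata by combinations of DFAs. In \emph{ICALP}, 2022.

\bibitem{BL24} L.~Bohn and C.~Löding. Constructing deterministic parity automata
from positive and negative examples. \emph{TheoretiCS} 3, 2024.

\bibitem{Boker} U.~Boker. Why these automata types? In \emph{LPAR}, 2018.

\bibitem{BCGKT} N.~Bshouty, R.~Cleve, R.~Gavaldà, S.~Kannan and C.~Tamon. Oracles
and queries that are sufficient for exact learning. \emph{Journal of Computer and
System Sciences} 52(3), 1996.

\bibitem{EL} E.~A.~Emerson and C.-L.~Lei. Modalities for model checking:
branching time logic strikes back. \emph{Science of Computer Programming} 8(3),
1987.

\bibitem{Erdos} P.~Erd\H{o}s. On a problem in graph theory. \emph{The
Mathematical Gazette} 47, 1963.

\bibitem{Gold} E.~M.~Gold. Complexity of automaton identification from given
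data. \emph{Information and Control} 37(3), 1978.

\bibitem{GM} S.~Goldman and H.~D.~Mathias. Teaching a smarter learner.
\emph{Journal of Computer and System Sciences} 52(2), 1996.

\bibitem{dlH} C.~de~la Higuera. Characteristic sets for polynomial grammatical
inference. \emph{Machine Learning} 27, 1997.

\bibitem{KvM} A.~Klivans and D.~van Melkebeek. Graph nonisomorphism has
subexponential size proofs unless the polynomial-time hierarchy collapses.
\emph{SIAM Journal on Computing} 31(5), 2002.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes
abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{LW} C.~Löding and I.~Walukiewicz. Minimal history-deterministic co-Büchi
automata: congruences and passive learning. In \emph{LICS}, 2025.
arXiv:2505.14304.

\bibitem{RS} A.~Russell and R.~Sundaram. Symmetric alternation captures BPP.
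\emph{Computational Complexity} 7(2), 1998.

\bibitem{SV} S.~Safra and M.~Y.~Vardi. On $\omega$-automata and temporal logic.
In \emph{STOC}, 1989.

\bibitem{Wegener} I.~Wegener. \emph{The Complexity of Boolean Functions}.
Wiley-Teubner, 1987.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:streett}}\label{app:streett}

If two loops share a state and satisfy the condition, then their union is a loop
that satisfies it. So distinct maximal satisfying loops have disjoint sets of
states, and there are at most $n$ of them.

To compute them, start with the reachable transitions. Decompose the current
graph into strongly connected components. If the set $Y$ of transitions inside
some component meets $F_i$ and avoids $E_i$ for some $i$, delete $Y\cap F_i$ and
repeat. A satisfying loop inside $Y$ avoids $E_i$ and hence $F_i$, so no
satisfying loop ever loses a transition. Each round deletes at least one
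transition. When the procedure stops, the nonempty transition sets of the
components satisfy the condition, and every satisfying loop is contained in one
of them. \qed

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

Fix $B\subseteq V\subseteq\{0,1\}^r$ with $r\le N$, $V\neq\emptyset$ and
$|B|\le|V|/64$. We first show that a uniformly random $N$-hash $g$ satisfies
\begin{equation}\label{eq:pick}
  \Pr[\pick_g(V)\in B]\le 17/64 .
\end{equation}
We may assume $B\neq\emptyset$, so that $64\le|V|\le2^N$. Read hash values as
integers in $[0,2^N)$. The values of distinct strings are uniform and pairwise
independent. Call a string \emph{low} if its value is less than
$\theta=\lceil 8\cdot2^N/|V|\rceil$, and note that $\theta\le2^N$. The number of
low strings in $V$ has mean $\mu=|V|\theta/2^N\in[8,9]$ and variance at most
$\mu$. By Chebyshev's inequality, $V$ contains no low string with probability at
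most $1/8$. By the union bound, $B$ contains a low string with probability at
most $\mu/64\le9/64$. If neither event occurs, then $\pick_g(V)\notin B$. This
proves \eqref{eq:pick}.

\paragraph{Random seeds.}
Take $t=72(N+1)$ independent hashes. Since $1/2-17/64>1/6$, Hoeffding's
inequality bounds the probability that at least half of them pick an element of
$B$ by $e^{-t/18}=e^{-4(N+1)}$. There are fewer than $4^{N+1}$ pairs of
encodings of length at most $N$. The probability that some $G_N$ is not good is
therefore at most
\[
  \sum_{N\ge1}(4/e^4)^{N+1}<0.01 .
\]
Goodness of a single list is decidable by exhaustive search. Taking the least
good list with $72(N+1)$ entries for each $N$ gives a computable good seed.

\paragraph{Seeds under (H).}
We use the relativized pseudorandom generator of Klivans and van Melkebeek
\cite{KvM} in the following form. For every $\epsilon>0$ there are a constant
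$\kappa$ and a polynomial time algorithm such that the following holds for all
large $m$. The algorithm receives $1^m$ and the truth table of a function on
$j=\lceil\kappa\log m\rceil$ bits that requires circuits with SAT gates of size
at least $2^{\epsilon j}$. It returns a list of $m$-bit strings. For every
circuit with SAT gates of size at most $m$, the fraction of accepted entries
differs by at most $1/10$ from the probability of accepting a uniformly random
string.

Under (H), such a truth table can be computed in time polynomial in $m$ with NP
queries. An NP query is a search query for a witness, and it has empty support.

Let $V$ and $B$ be decided by circuits with encodings of length at most $N$.
Given a description of $g$, one can find $\pick_g(V)$ by binary search with a SAT
oracle and test whether it lies in $B$. So this event is computed by a circuit
with SAT gates whose size is bounded by a fixed polynomial in $N$. Choose a
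sufficiently large polynomial $m=m(N)$, and read the first $N^2+N$ bits of each
generated string as an $N$-hash. By \eqref{eq:pick}, if $V\neq\emptyset$ and
$|B|\le|V|/64$, then the fraction of entries with $\pick_g(V)\in B$ is at most
$17/64+1/10<1/2$. Hence the list is good. \qed

\end{document}
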